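\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Qh}{\widehat Q_\alpha}
\newcommand{\Hh}{\widehat H}
\newcommand{\Ut}{\widetilde U}
\newcommand{\Tt}{\widetilde T}

\title{\bfseries Testing Compositional Means in Any Dimension:\\
The Empirical Bootstrap for Every Log-Ratio Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrap tests for high-dimensional compositional means have been justified for the maximum of the centered log-ratio coordinates, under variance lower bounds and a limit on the dimension. We show that for logistic-normal data none of these restrictions is needed. For every number of taxa, all group covariance matrices and every statistic given by a seminorm, the ordinary empirical bootstrap test of nominal level $\alpha<1/2$ has size at most $\alpha+C\sqrt{(\log n)/n}$, where $n$ is the smallest group size. The critical value is not inflated, and the bound holds even where the bootstrap distribution is inconsistent. It covers all isometric log-ratio bases, the Aitchison distance and the maximum over all balances. Validity for every seminorm extends to arbitrary linear mixtures of $d$ independent, possibly skewed, sub-exponential components with bounded densities, provided $\log d=o(\sqrt n)$. In that model, tests based on $m$ contrasts have asymptotically exact size when $\log(d+m)=o(\sqrt n)$, with no condition on the covariance. An explicit formula for the limiting size at the boundary shows that the order $\sqrt n$ is sharp in both statements.
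\end{abstract}

\noindent\textbf{Keywords:} compositional data; empirical bootstrap; balances; dimension-free inference; Ehrhard inequality.

\section{Introduction}\label{s:intro}

Microbiome studies record the relative abundances of many taxa in few subjects. Since the work of Aitchison \cite{ait}, such data have been analyzed through log-ratios, with the logistic-normal distribution as the reference model. There are several ways to choose the log-ratios, including the centered (CLR), additive (ALR) and isometric (ILR) transformations \cite{ait,ego}. A coordinate-wise statistic changes with this choice.

Bhattacharjee et al.\ \cite{src} calibrate the largest CLR mean difference by Efron's bootstrap, in two-sample, paired and multi-sample designs. Their proof uses the approximation theory of \cite{cck17}. It requires CLR variances bounded away from zero and $\log^7p=o(n)$, where $p$ is the number of taxa. They leave other log-ratio representations as an open direction.

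The general theory gives only a partial answer. For maxima of $m$ sub-exponential coordinates, the empirical bootstrap is consistent when $\log^5m=o(n)$ \cite{dz,cckk}. Sharper results are available under nondegeneracy or smoothness conditions \cite{cck23,koike} and under variance decay \cite{llm}. Variance lower bounds are relaxed in \cite{vij}. All these results approximate the distribution of the statistic, and such an approximation is false in sufficiently high dimension, even for Gaussian data. The closest dimension-free work is that of Arlot, Blanchard and Roquain \cite{abr}, who obtain finite-sample confidence regions for Gaussian or symmetric data by adding a remainder term to a resampled threshold. The question addressed here is whether the unmodified bootstrap test keeps its level after the approximation has broken down.

We prove three results.
\begin{enumerate}
\item For logistic-normal data the test keeps its level, up to $C\sqrt{(\log n)/n}$, in every dimension and for every seminorm. The groups may have unrelated covariance matrices.
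\item For linear mixtures of independent non-Gaussian components, the level is kept for every seminorm up to $\exp\{o(\sqrt n)\}$ components. For maxima of up to $\exp\{o(\sqrt n)\}$ contrasts the size is asymptotically exact.
\item At $\log p\sim c\sqrt n$ we compute the limiting size. As $c$ grows, it tends to zero for Gaussian components and to one for components with negative excess kurtosis.
\end{enumerate}
To our knowledge, the first two results are new even for the usual max-norm statistic with arbitrary covariance. The non-Gaussian model is of the type introduced in \cite{bs}. It is narrower than the models of \cite{src,dz,cckk}, and Remark~\ref{r:need} shows that some restriction is necessary.

The proofs rest on one observation. The bootstrap reproduces the law of the group means after each has been multiplied by a random factor $1+O_P(n^{-1/2})$. These factors can change the law of the statistic completely, but a consequence of Ehrhard's inequality \cite{ehr,bor03} shows that they cannot appreciably reduce its upper tail probabilities. We also use two known devices. Comparing two independent resamples is in the spirit of \cite{hoe,df}, and third-moment matching by a variable with a Gaussian component appears in \cite{zhi,dz}.

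Section~\ref{s:why} explains why the representation matters. Sections~\ref{s:test} and~\ref{s:comp} describe the tests and their computation. Section~\ref{s:ass} gives the assumptions and Section~\ref{s:thm} the guarantees. Section~\ref{s:sharp} treats the critical dimension and Section~\ref{s:disc} concludes. All proofs are in Section~\ref{s:app}.

\section{Why This Matters in Practice: The Choice of Log-Ratios}\label{s:why}

A small shift shared by a large clade may be invisible in each CLR coordinate and yet evident in the \emph{balance} between that clade and the other taxa. For disjoint nonempty sets of taxa $I$ and $J$, the balance of a CLR vector $z$ is
\[
b_{I,J}(z)=\Big(\frac{|I||J|}{|I|+|J|}\Big)^{1/2}\Big(\frac1{|I|}\sum_{j\in I}z_j-\frac1{|J|}\sum_{j\in J}z_j\Big).
\]
Each binary tree on the taxa gives an ILR basis consisting of balances \cite{epg}. In applications the balance is often selected from the data \cite{selbal}. Inference that is valid after any such selection must be simultaneous over about $3^p/2$ contrasts. The condition $\log^5m=o(n)$ then reads $p=o(n^{1/5})$, which excludes realistic studies. Our results allow every $p$ in the logistic-normal case.

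\section{Empirical Bootstrap Tests for a General Log-Ratio Representation}\label{s:test}

\subsection{Preliminaries}
For $k=1,\dots,K$, let $X^{(k)}_1,\dots,X^{(k)}_{n_k}$ be compositions with $p$ positive parts. Their CLR vectors are $Z_i^{(k)}=G_p\log X_i^{(k)}$, where $G_p=I_p-p^{-1}1_p1_p^T$. Write
\[
\nu^{(k)}=EZ_i^{(k)},\qquad S^{(k)}=n_k^{1/2}\bar Z^{(k)},\qquad n=\min_kn_k .
\]
A representation enters through a nonrandom seminorm $\|\cdot\|$ on $\R^p$. The main examples are the following.
\begin{enumerate}
\item[(R.1)] The CLR maximum $\|z\|_\infty$, as in \cite{src}.
\item[(R.2)] The largest absolute value among prescribed log-contrasts, such as the ALR coordinates, the coordinates in any ILR basis, or all pairwise log-ratios.
\item[(R.3)] The Aitchison norm $\|z\|_2$.
\item[(R.4)] The maximum over all balances, $\max_{I,J}|b_{I,J}(z)|$.
\end{enumerate}
The last two do not depend on a choice of basis.

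\subsection{Two-sample and Multi-sample Tests}
Put $\lambda_{k,l}=\{n_l/(n_k+n_l)\}^{1/2}$. To test $\nu^{(1)}=\dots=\nu^{(K)}$, use
\begin{equation}\label{e:T}
T=\cN(S^{(1)},\dots,S^{(K)}),\qquad
\cN(s_1,\dots,s_K)=\max_{k<l}\|\lambda_{k,l}s_k-\lambda_{l,k}s_l\|.
\end{equation}
With (R.1), this is the statistic of \cite{src}.

\subsection{Paired-sample Test and General Form}
For paired data take $K=1$, let $Z_i^{(1)}$ be the within-subject difference of CLR vectors, and put $\cN=\|\cdot\|$.

From now on $\cN$ is \emph{any} nonrandom seminorm on $(\R^p)^K$. Define the signal and the centered statistic by
\[
\Delta=\cN\big((n_k^{1/2}\nu^{(k)})_{k\le K}\big),\qquad
T_0=\cN\big((S^{(k)}-n_k^{1/2}\nu^{(k)})_{k\le K}\big).
\]
The null hypothesis is $H_0:\Delta=0$. Under it, $T=T_0$.

\section{Computation and Implementation}\label{s:comp}

\noindent\textbf{Step 1:} Compute the CLR vectors and the statistic $T$.

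\noindent\textbf{Step 2:} Independently for each group, draw counts $(M_i^{(k)})_{i\le n_k}$ from the multinomial distribution with $n_k$ trials and equal probabilities. Put $\xi_i^{(k)}=M_i^{(k)}-1$.

\noindent\textbf{Step 3:} Compute $T^*=\cN(S^{*(1)},\dots,S^{*(K)})$, where
\[
S^{*(k)}=n_k^{-1/2}\sum_iM_i^{(k)}(Z_i^{(k)}-\bar Z^{(k)})=n_k^{-1/2}\sum_i\xi_i^{(k)}Z_i^{(k)}.
\]

\noindent\textbf{Step 4:} With $P_*$ denoting probability given the data, reject $H_0$ if
\[
T>\Qh:=\inf\{x:P_*(T^*\le x)\ge1-\alpha\}.
\]

In practice $\Qh$ is approximated by repeating Steps 2 and 3. The seminorm (R.4) can be evaluated in $O(p^2)$ operations. For given $|I|$ and $|J|$, the best sets consist of the largest and the smallest coordinates, so sorting and partial sums suffice.

\section{Assumptions}\label{s:ass}

Let $B\ge1$ be a constant.
\begin{enumerate}
\item[(A.1)] $\max_kn_k\le Bn$.
\item[(A.2)] $Z_i^{(k)}=\nu^{(k)}+A_kY_i^{(k)}$, where $A_k$ is any matrix with $p$ rows. The groups are independent. Within a group the vectors $Y_i^{(k)}$ are i.i.d., and their coordinates are independent with mean zero and variance one.
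\item[(A.3)] In each group at most $d$ coordinates of $Y_i^{(k)}$ are not normal. Each such coordinate $Y$ has a density bounded by $B$ and satisfies $E\exp(|Y|/B)\le2$.
\end{enumerate}
The case $d=0$ is exactly the logistic-normal model. The number of taxa and the number of normal components are unrestricted. The covariance matrices $A_kA_k^T$ may be singular, may differ between groups, and may have arbitrarily small or large diagonal entries.

Throughout, $\alpha\in(0,1/2)$ is fixed. Constants $C,c>0$ and those implicit in $O(\cdot)$ depend only on $\alpha$, $K$ and $B$.

\section{Theoretical Guarantees and Their Practical Meaning}\label{s:thm}

\begin{theorem}[Level in every representation]\label{t:size}
Let $\cN$ be any seminorm and $n\ge3$.
\begin{enumerate}
\item[(a)] Suppose that (A.2) holds with normal components. Then, for every $p$ and all group sizes,
\[
P(T_0>\Qh)\le\alpha+C\sqrt{\frac{\log n}{n}}.
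\]
\item[(b)] Under (A.1)--(A.3),
\[
P(T_0>\Qh)\le\alpha+C\Big(\frac{\log(n+d)}{\sqrt n}\Big)^{1/4}.
\]
\end{enumerate}
In particular these bounds apply to the size of the test.
\end{theorem}

The level is not protected by a much larger critical value. Let $q_\gamma$ be the $(1-\gamma)$-quantile of $T_0$, so that $q_\alpha$ is the critical value of an oracle who knows the distribution.

\begin{theorem}[Critical value, power and exact size]\label{t:power}
Assume (A.1)--(A.3). Let $L\ge\log(n+d)$ and $\eta=(L/\sqrt n)^{1/4}$, and suppose that $\eta\le c$.
\begin{enumerate}
\item[(a)] For every seminorm, with probability at least $1-C\eta$,
\[
q_{\alpha+C\eta}\le\Qh\le(1+Cn^{-3/8})\,q_{\alpha-C\eta}.
\]
Consequently the power is at least $1-\gamma-C\eta$ whenever $\Delta>(1+Cn^{-3/8})q_{\alpha-C\eta}+q_\gamma$.
\item[(b)] If $\cN$ is the largest absolute value of $m$ linear forms and $L\ge\log(n+d+m)$, then
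\[
|P(T_0>\Qh)-\alpha|\le C\eta .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
When the number of components is at most polynomial in $p$, part (b) gives the test of \cite{src} asymptotically exact size for $\log p=o(n^{1/2})$. The corresponding ranges are $o(n^{1/7})$ in \cite{src} and $o(n^{1/5})$ in \cite{dz,cckk}, under their more general distributional assumptions. Our proof uses the fact that multinomial weights reproduce third moments. The zero-sum constraint plays no role, since every linear reweighting of CLR vectors preserves it.
\end{remark}

\noindent\textbf{From Theory to Practice: Data-Selected Balances.}
Theorem~\ref{t:size} concerns $T_0$ and holds for all means. Take \eqref{e:T} with (R.4). The intervals
\[
b_{I,J}(\bar Z^{(k)}-\bar Z^{(l)})\pm\Qh\,(n_k^{-1}+n_l^{-1})^{1/2}
\]
cover $b_{I,J}(\nu^{(k)}-\nu^{(l)})$ simultaneously for all $I,J,k,l$, with probability at least $1-\alpha-o(1)$. The tree, the clades and the pair of groups may therefore be chosen after inspecting the data.

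\section{Limiting Size at the Critical Dimension}\label{s:sharp}

\begin{theorem}[Sharpness of the order $\sqrt n$]\label{t:sharp}
Consider the paired test with (R.1) and $Z_i=G_pY_i$. Let the $p$ coordinates of $Y_i$ be i.i.d., symmetric, of variance one, and satisfy the density and moment bounds in (A.3). Put $\kappa_4=EY^4-3$. If $(\log p)/\sqrt n\to\tau\in(0,\infty)$, then
\[
P(T>\Qh)\longrightarrow1-\exp\big\{-\exp(-v_\tau-\kappa_4\tau^2/2)\big\}.
\]
Here $v_\tau$ is the $(1-\alpha)$-quantile of $V+\sqrt2\,\tau\zeta$, with $V$ standard Gumbel and $\zeta$ an independent standard normal variable.
\end{theorem}

As $\tau\to\infty$, we have $v_\tau/\tau\to\sqrt2\,\Phi^{-1}(1-\alpha)$. For normal components the limiting size therefore tends to zero. Thus the order $\sqrt n$ in Theorem~\ref{t:power}(b) cannot be improved, and Theorem~\ref{t:size}(a) has no matching lower bound. For uniform components, $\kappa_4=-6/5$ and the limiting size tends to one. Thus the order $\sqrt n$ in Theorem~\ref{t:size}(b) cannot be improved either.

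\begin{remark}\label{r:need}
Theorem~\ref{t:size}(b) fails for general bounded data, already for polynomial $p$. Let $p=n^3$ and $Z_i=\epsilon_iG_pe_{J_i}$, with independent random signs $\epsilon_i$ and uniform indices $J_i$, and take $\cN=\|\cdot\|_1$. With probability tending to one the $J_i$ are distinct. Then $T=\sqrt n+O_P(1)$, whereas
\[
T^*=n^{-1/2}\sum_i|\xi_i|+O_P(1)=\{2/e+o_P(1)\}\sqrt n .
\]
Hence the size tends to one.
\end{remark}

\section{Conclusion and Discussion}\label{s:disc}

In the logistic-normal model, the empirical bootstrap asymptotically controls the type I error for every log-ratio representation and every number of taxa. When it fails to reproduce the null distribution, it errs on the conservative side. With independent non-Gaussian components the same holds while the logarithm of their number is $o(\sqrt n)$. At the order $\sqrt n$, the kurtosis enters the limiting size.

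The results concern exactly observed compositions and seminorms fixed in advance. They do not cover zero replacement in sequencing counts, studentized statistics, or components with polynomial tails. Theorem~\ref{t:sharp} suggests that dimension-free validity may extend to some laws with positive excess kurtosis, but we have not proved this.

\section{Appendix}\label{s:app}

\subsection*{Appendix A: proofs of the main theorems}

\noindent\textit{Notation.}
Let $N(u)=\cN(A_1u_1,\dots,A_Ku_K)$. This is a seminorm, and we may assume that it is not identically zero. For $r\in\R^K$, let $D_r$ multiply the $k$th block by $r_k$. For $a=(a^{(k)})_{k\le K}$ with $a^{(k)}\in\R^{n_k}$, let $U^a$ have blocks $\sum_ia_i^{(k)}Y_i^{(k)}$. Given $a$, the coordinates of $U^a$ are independent. Put
\[
r_k=n_k^{-1/2}\|\xi^{(k)}\|_2,\qquad a^{(k)}=\xi^{(k)}/\|\xi^{(k)}\|_2,
\]
with $a^{(k)}=0$ if $\xi^{(k)}=0$. Let $\bar a^{(k)}$ have all entries equal to $n_k^{-1/2}$. Since $\sum_i\xi_i^{(k)}=0$,
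\[
T_0=N(U^{\bar a}),\qquad T^*=N(D_rU^a).
\]
Write $\Hh(x)=P_*(T^*\le x)$ and $H(x)=E\Hh(x)$. With primes denoting an independent resample of the same data,
\begin{equation}\label{e:two}
\Var\Hh(x)=E\operatorname{Cov}\big(1\{N(D_rU^a)\le x\},\,1\{N(D_{r'}U^{a'})\le x\}\,\big|\,\xi,\xi'\big).
\end{equation}

Call a unit vector $a\in\R^n$ \emph{regular} if
\[
\max_i|a_i|\le C_*n^{-1/2}\log n,\qquad \sum_i|a_i|^5\le C_*n^{-3/2},
\]
and at least $n/20$ entries equal a common value $t$ with $|t|\sqrt n\in[1/2,2]$. Here $C_*$ is a large absolute constant. A pair of regular vectors is \emph{regular} if at least $n/20$ of the points $(a_i,a_i')$ equal $(t,0)$ and at least $n/20$ equal $(0,t')$. The constant unit vector is regular.

We now state five lemmas, which are proved in Appendix B. In Lemmas~\ref{l:w} and~\ref{l:sad}, $n$ is the size of a single group.

\begin{lemma}\label{l:ehr}
Let $G$ be a standard Gaussian vector with $K$ blocks, $\mathcal C$ a closed convex set, $w$ a fixed vector and $\sigma>0$. Put $F(\delta)=P\{D_{1+\delta}(\sigma G+w)\in\mathcal C\}$. For $\|\delta\|_\infty<1$ and $M>0$,
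\[
\tfrac12\{F(\delta)+F(-\delta)\}\le\max\{F(0),\tfrac12\}+KM\|\delta\|_\infty+K\Phi(-M).
\]
\end{lemma}

\begin{lemma}\label{l:w}
The bootstrap weights have the following properties.
\begin{enumerate}
\item[(a)] The law of $\sqrt{2n}(r-1)$ is within $Cn^{-1/2}$ of the standard normal law in Kolmogorov distance, and within $Cn^{-1/4}$ in $L^1$-Wasserstein distance.
\item[(b)] With probability at least $1-C/n$, we have $r,r'\in[1/2,2]$ and $(a,a')$ is regular.
\item[(c)] For $s\ge1$, $P(|\sum_ia_i^3-n^{-1/2}|>s/n)\le C(s^{-2}+n^{-1})$. Also $n\sum_ia_i^4\to4$ in probability.
\item[(d)] For fixed $v\in\R^n$, $E\langle v,a\rangle^2\le\|v\|_2^2/(n-1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:sad}
Let $Y_1,\dots,Y_n$ be i.i.d.\ standardized real variables satisfying the bounds in (A.3), and let $n\ge C$. Let $\mathbf a_i\in\R^\ell$ be the entries of a regular vector $(\ell=1)$, or of a regular pair with $|\langle a,a'\rangle|\le1/2$ $(\ell=2)$. Let $\Lambda$ and $f$ be the cumulant generating function and the density of $U=\sum_i\mathbf a_iY_i$. For $|x|\le n^{1/3}$, the equation $\nabla\Lambda(\theta)=x$ has a solution with $|\theta|\le C|x|$, and
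\begin{equation}\label{e:sad}
f(x)=\frac{\exp\{\Lambda(\theta)-\langle\theta,x\rangle\}}{\sqrt{(2\pi)^\ell\det\nabla^2\Lambda(\theta)}}\,\{1+O(n^{-1})\}.
\end{equation}
For $\ell=1$ and the same range of $x$, we have $P(|U|>|x|)\le2e^{-x^2/4}$ and, with $\phi$ the standard normal density,
\begin{equation}\label{e:exp}
\log\frac{f(x)}{\phi(x)}=\frac{EY_1^3\sum_ia_i^3}{6}(x^3-3x)+O\Big(\frac{1+x^4}{n}\Big).
\end{equation}
If $Y_1$ is symmetric, the left side equals $\kappa_4x^4\sum_ia_i^4/24+O\{(1+x^2)n^{-1}+|x|^5n^{-3/2}\}$.
\end{lemma}

\noindent\textit{A comparison vector.}
For the non-Gaussian results, fix $L\ge\log(n+d)$ and set
\[
\eta=(L/\sqrt n)^{1/4},\qquad b=(n\eta^2)^{-1},\qquad R^2=24L .
\]
We may assume that $\eta$ is below a small constant, so that $n$ is large. Note that
\[
\eta\ge n^{-1/8},\qquad bR^2=24\eta^2n^{-1/2},\qquad bR^4=576\eta^6 .
\]
For each coordinate of $U^{\bar a}$, let $\kappa=O(n^{-1/2})$ be its third cumulant. Put $s=\kappa/(2\eta^2)$ and $W=s(\Gamma-E\Gamma)$, where $\Gamma$ is a gamma variable of unit scale and shape $\eta^2/s^2$. If $\kappa=0$, let $W$ be centered normal with variance $\eta^2$. In both cases $W$ has variance $\eta^2$ and third cumulant $\kappa$. It is log-concave, because the shape is at least $cn\eta^6\ge1$. Collect independent such variables in a vector $W$, let $G$ be an independent standard Gaussian vector, and define
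\[
\Ut=\sqrt{1-\eta^2}\,G+W,\qquad \Tt=N(\Ut),\qquad \mu=E\Tt .
\]

\begin{lemma}\label{l:cpl}
Assume (A.1)--(A.3). Suppose that each $a^{(k)}$ is regular and $|\sum_i(a_i^{(k)})^3-n_k^{-1/2}|\le b$. Then $U^a$ and $\Ut$ can be coupled so that
\[
EN\{D_r(U^a-\Ut)\}\le C\eta^2n^{-1/2}\mu\qquad\text{for all }r\in[0,2]^K .
\]
Moreover, $P(|\langle v,\Ut\rangle|>R\|v\|_2)\le2e^{-R^2/4}$ for every $v$.
\end{lemma}

\begin{lemma}\label{l:var}
In the setting of Theorem~\ref{t:size}(a), $\sup_x\Var\Hh(x)\le C/n$. Under (A.1)--(A.3), $\sup_x\Var\Hh(x)\le C\eta^4$.
\end{lemma}

In the proofs below, $\delta$ has independent centered normal coordinates with $\Var\delta_k=1/(2n_k)$.

\medskip
\noindent\textit{Proof of Theorem~\ref{t:size}(a).}
Here $T_0$ has the continuous law of $N(G)$. For $\beta\le1/2$ put
\[
F(t)=P\{N(D_{1+t}G)\le q_\beta\},\qquad t\in[-1,\infty)^K.
\]
Then $F(0)=1-\beta$ and $H(q_\beta)=EF(r-1)$. By Anderson's inequality, $F$ is nonincreasing in each $t_k$. Extend it to $\R^K$ by replacing $t_k$ with $\max(t_k,-1)$. Monotonicity and Lemma~\ref{l:w}(a) allow us to replace each $r_k-1$ by $\delta_k$ at a cost $Cn^{-1/2}$. Since $\delta$ is symmetric, Lemma~\ref{l:ehr} with $M=\sqrt{\log n}$ gives
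\[
H(q_\beta)\le1-\beta+e_n,\qquad e_n=C\sqrt{(\log n)/n}.
\]
We may assume that $2e_n<1/2-\alpha$.

Let $\bar F(x)=P(T_0>x)$. If $\bar F(\Qh)>\beta$, then $\Qh<q_\beta$, and so $\Hh(q_\beta)\ge1-\alpha$. By Lemma~\ref{l:var} and Chebyshev's inequality,
\[
P\{\bar F(\Qh)>\beta\}\le\frac{C}{n(\beta-\alpha-e_n)^2},\qquad\alpha+2e_n\le\beta\le\tfrac12 .
\]
For $\beta>1/2$ this probability is at most $C/n$, by the case $\beta=1/2$. The critical value is a function of the residuals $Z_i^{(k)}-\bar Z^{(k)}$, which are independent of $T_0$. Therefore
\[
P(T_0>\Qh)=\int_0^1P\{\bar F(\Qh)>\beta\}\,d\beta\le\alpha+2e_n+\frac{C}{ne_n}+\frac Cn .
\]
This proves part (a). \qed

\medskip
\noindent\textit{Proof of Theorem~\ref{t:size}(b).}
Define $x_\beta$ by $P(\Tt>x_\beta)=\beta$, and let $\beta_0=(\alpha+1/2)/2$. Borell's lemma \cite{bor74} states that if a log-concave law gives mass $\vartheta>1/2$ to a symmetric convex set, then the complement of its dilate by $t\ge1$ has mass at most $\vartheta\{(1-\vartheta)/\vartheta\}^{(t+1)/2}$. Applying it to $\Ut$ gives
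\begin{equation}\label{e:med}
x_\beta\ge c\mu\qquad(\beta\le\beta_0).
\end{equation}

\textit{Step 1: coupling.}
Let $\mathcal G$ be the event that $r\in[1/2,2]^K$ and the weights satisfy the hypotheses of Lemma~\ref{l:cpl}. By Lemma~\ref{l:w}(b) and (c), $P(\mathcal G^c)\le C\eta^4$. By Lemma~\ref{l:w}(a), we can couple the weights with $\delta$ so that
\[
E|r_k-1-\delta_k|\le Cn^{-3/4}\le C\eta^2n^{-1/2}.
\]
Given the weights and $\delta$, use Lemma~\ref{l:cpl} on $\mathcal G$ and any coupling off $\mathcal G$. Then $\Ut$ is independent of the weights and $\delta$. By Jensen's inequality, each single block of $\Ut$ has expected seminorm at most $\mu$. It follows that
\begin{equation}\label{e:c1}
E\big[|T^*-N(D_{1+\delta}\Ut)|;\mathcal G\big]\le C\eta^2n^{-1/2}\mu,\qquad
E|N(D_{1+\delta}\Ut)-\Tt|\le Cn^{-1/2}\mu .
\end{equation}
A separate application of Lemma~\ref{l:cpl} to $\bar a$ gives
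\begin{equation}\label{e:c2}
E|T_0-\Tt|\le C\eta^2n^{-1/2}\mu .
\end{equation}

\textit{Step 2: the random factors absorb the coupling error.}
Put $\varepsilon=\eta n^{-1/2}$ and let $\beta\le\beta_0$. By \eqref{e:med}, \eqref{e:c1} and Markov's inequality,
\[
H((1+\varepsilon)x_\beta)\le P\{N(D_{1+\delta}\Ut)\le(1+2\varepsilon)x_\beta\}+C\eta .
\]
By (A.1), the Gaussian vectors $(1+\delta)/(1+2\varepsilon)$ and $1+\delta$ are within $C\varepsilon\sqrt n=C\eta$ in total variation. Hence
\begin{equation}\label{e:abs}
H((1+\varepsilon)x_\beta)\le P\{N(D_{1+\delta}\Ut)\le x_\beta\}+C\eta .
\end{equation}

\textit{Step 3: removing the random factors.}
Let $h(w)=P\{N(\sqrt{1-\eta^2}\,G+w)\le x_\beta\}$, so that $Eh(W)=1-\beta\ge1/2$. The function $h$ is $1$-Lipschitz, by the total variation bound for a Gaussian shift. A log-concave real variable satisfies the Poincar\'e inequality with constant $12$ times its variance \cite{bob}, and this inequality tensorizes. Thus $\Var h(W)\le12\eta^2$, and
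\[
E\max\{h(W),\tfrac12\}\le1-\beta+\sqrt{12}\,\eta .
\]
Apply Lemma~\ref{l:ehr} given $W$ and $\delta$, with $M=\sqrt{\log n}$, and use the symmetry of $\delta$. Together with \eqref{e:abs}, this yields
\[
H((1+\varepsilon)x_\beta)\le1-\beta+C_0\eta\qquad(\beta\le\beta_0).
\]

\textit{Step 4: conclusion.}
Take $\beta=\alpha+(C_0+1)\eta$. By Lemma~\ref{l:var}, with probability at least $1-C\eta^2$ we have $\Hh((1+\varepsilon)x_\beta)<1-\alpha$. Using also \eqref{e:med} and \eqref{e:c2}, we obtain
\begin{equation}\label{e:low}
P\{\Qh\le(1+\varepsilon)x_\beta\}\le C\eta^2,\qquad
P\{T_0>(1+\varepsilon)x_\beta\}\le\alpha+C\eta .
\end{equation}
Adding these bounds, with $L=\log(n+d)$, proves part (b). \qed

\medskip
\noindent\textit{Proof of Theorem~\ref{t:power}.}
(a) The lower bound on $\Qh$ follows from \eqref{e:low}. For the upper bound put $\varepsilon'=(\eta\sqrt n)^{-1}$, so that $\varepsilon\le\varepsilon'\le n^{-3/8}$. By \eqref{e:med} and \eqref{e:c1},
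\[
H((1+\varepsilon')x_\beta)\ge1-\beta-C_1\eta\qquad(\beta\le\beta_0).
\]
Now take $\beta=\alpha-(C_1+1)\eta$. Lemma~\ref{l:var} gives
\begin{equation}\label{e:up}
P\{\Qh>(1+\varepsilon')x_\beta\}\le C\eta^2 .
\end{equation}
By \eqref{e:c2}, $P\{T_0\le(1-\varepsilon)x_\beta\}\le1-\beta+C\eta$. Hence $(1-\varepsilon)x_\beta\le q_{\alpha-C\eta}$ for a larger $C$, which proves the upper bound. The power statement follows from $T\ge\Delta-T_0$.

(b) Write $\Tt=\max_{j\le m}|\langle v_j,\Ut\rangle|$ and $x=x_\beta$, with $\beta$ as in \eqref{e:up}. By Lemma~\ref{l:cpl}, the probability that some form with $\|v_j\|_2\le x/R$ exceeds $x$ in absolute value is at most $2me^{-6L}\le2/n$. Given $W$, the other forms are Gaussian with standard deviations at least $x/(2R)$.

Nazarov's inequality \cite[Lemma A.1]{cck17} states that the maximum of $2m$ jointly Gaussian variables, with arbitrary means and standard deviations at least $\sigma$, falls in an interval of length $t$ with probability at most $Ct\sigma^{-1}\sqrt{\log(2m)}$. Hence
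\[
P\{x<\Tt\le(1+2\varepsilon')x\}\le C\varepsilon'L+2/n\le C\eta^3 .
\]
By \eqref{e:up} and \eqref{e:c2},
\[
P(T_0>\Qh)\ge P\{\Tt>(1+2\varepsilon')x\}-C\eta\ge\alpha-C\eta .
\]
The reverse inequality follows from \eqref{e:low}. \qed

\medskip
\noindent\textit{Proof of Theorem~\ref{t:sharp}.}
Define $y$ by $2p\Phi(-y)=1$, so that $y^2\sim2\tau\sqrt n$. Replacing $G_p$ by $I_p$ changes $T$ and $T^*$ by $O_P(p^{-1/2})=o_P(1/y)$, so we make this replacement.

Let $a$ be regular with $n\sum_ia_i^4\to m_4$, and let $U$ be a coordinate of $U^a$. Suppose that $x/y\to1$. Integrate the symmetric expansion in Lemma~\ref{l:sad} over $[x,4y]$, and use the tail bound beyond $4y$. The quartic term is bounded on $[x,4y]$ and varies by $o(1)$ on $[x,x+1]$. Therefore
\[
P(|U|>x)=2\Phi(-x)\exp\{\kappa_4m_4\tau^2/6+o(1)\}.
\]
For $T$ we have $m_4=1$, and so $y(T-y)$ converges in law to $V+\kappa_4\tau^2/6$.

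For $T^*$, Lemma~\ref{l:w} gives $m_4=4$ and $r=1+\zeta_n/\sqrt{2n}$, where $\zeta_n$ converges in law to $\zeta$. The point $x=(y+s/y)/r$ satisfies $y(x-y)=s-\sqrt2\,\tau\zeta_n+o_P(1)$. Hence
\[
H(y+s/y)\longrightarrow P(V+\sqrt2\,\tau\zeta+2\kappa_4\tau^2/3\le s).
\]

It remains to show that $\Hh$ has the same limit. Given two resamples, let $\pi,\pi'$ be the two exceedance probabilities of a single coordinate, and let $\pi''$ be the probability of joint exceedance. The covariance in \eqref{e:two} is at most $p|\pi''-\pi\pi'|$ in absolute value. With probability tending to one, the weights are regular, $r,r'=1+o(1)$ and $\langle a,a'\rangle=o(1)$. In that case $\pi,\pi'=p^{-1+o(1)}$. Also, the cumulant generating functions of $U\pm U'$ equal $\{1+o(1)\}\theta^2$ for $|\theta|\le y$. Chernoff's bound then gives
\[
\pi''\le\sum_\pm P\big[|U\pm U'|>\{2-o(1)\}y\big]\le p^{-2+o(1)}.
\]
Thus $\Var\Hh(y+s/y)\to0$. The limit law has a continuous, strictly increasing distribution function, so $y(\Qh-y)\to v_\tau+2\kappa_4\tau^2/3$ in probability. The size therefore converges to $P(V>v_\tau+\kappa_4\tau^2/2)$. \qed

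\subsection*{Appendix B: proofs of the auxiliary lemmas}

\noindent\textit{Proof of Lemma~\ref{l:ehr}.}
We use the functional form of Ehrhard's inequality \cite{ehr,bor03}. Let $0<\lambda<1$, and let Borel functions $f,g,h$ with values in $[0,1]$ satisfy
\[
\Phi^{-1}h(\lambda x+(1-\lambda)y)\ge\lambda\Phi^{-1}f(x)+(1-\lambda)\Phi^{-1}g(y)\quad\text{for all }x,y,
\]
with the convention $\infty-\infty=-\infty$. Then the same inequality holds for their standard Gaussian integrals.

Put $\lambda_k=(1+\delta_k)/2$ for $k\le K$, and $\lambda_{K+1}=1/2$. Let $x\oplus y$ have blocks $\lambda_kx_k+(1-\lambda_k)y_k$. Let $f,g,h$ be the indicators of the sets of values of $G$ that define $F(\delta)$, $F(-\delta)$ and $F(0)$. We have
\[
\tfrac12D_{1+\delta}(\sigma x+w)+\tfrac12D_{1-\delta}(\sigma y+w)=\sigma(x\oplus y)+w .
\]
Since $\mathcal C$ is convex, the following inequality holds with $k=1$:
\begin{equation}\label{e:inv}
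\Phi^{-1}h(x\oplus y)\ge\lambda_k\Phi^{-1}f(x)+(1-\lambda_k)\Phi^{-1}g(y).
\end{equation}

Suppose that \eqref{e:inv} holds for functions of blocks $k,\dots,K$. Integrate all three functions over block $k$. By Ehrhard's inequality, \eqref{e:inv} holds for the resulting functions of the remaining blocks. Next replace $f$ by $\min\{f,\Phi(M)\}1\{f\ge\Phi(-M)\}$, and do the same for $g$. This lowers each function by at most $\Phi(-M)$ and preserves \eqref{e:inv}.

Now either the right side of \eqref{e:inv} is $-\infty$, or $|\Phi^{-1}f(x)-\Phi^{-1}g(y)|\le2M$. Since $|\lambda_{k+1}-\lambda_k|\le\|\delta\|_\infty$, inequality \eqref{e:inv} holds with $\lambda_{k+1}$ once $h$ is replaced by $\Phi(\Phi^{-1}h+2M\|\delta\|_\infty)$. This raises $h$ by at most $M\|\delta\|_\infty$.

After $K$ steps we have numbers satisfying $\Phi^{-1}h\ge(\Phi^{-1}f+\Phi^{-1}g)/2$ and
\[
f\ge F(\delta)-K\Phi(-M),\quad g\ge F(-\delta)-K\Phi(-M),\quad h\le F(0)+KM\|\delta\|_\infty .
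\]
It suffices to show that $(f+g)/2\le\max(h,1/2)$. This is clear if $fg=0$. Otherwise it follows from $\Phi(z+t)+\Phi(z-t)\le2\Phi(z)$, which holds for all $z\ge0$ and all $t$. \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{l:w}.}
Multinomial counts are negatively associated, so $\Var(\sum_iM_i^j)\le Cn$ for $j\le4$. The same bound follows for $\sum_i\xi_i^j$. Also $E\xi_i^2$, $E\xi_i^3$ and $E\xi_i^4$ equal $1$, $1$ and $4$, up to $O(1/n)$. Chebyshev's inequality now gives (c). We also get $E(r-1)^2\le E(r^2-1)^2\le C/n$.

For (a), note that $nr^2$ is Pearson's statistic for $n$ balls in $n$ equiprobable cells. By the Berry--Esseen theorem for occupancy scores \cite{qr}, $(nr^2-n)/\sqrt{2n}$ is within $Cn^{-1/2}$ of the standard normal law in Kolmogorov distance. For $z\ge-\sqrt{2n}$, the event $\sqrt{2n}(r-1)\le z$ says that this variable is at most $z+z^2/\sqrt{8n}$. In this range $|\Phi(z+z^2/\sqrt{8n})-\Phi(z)|\le Cn^{-1/2}$, which proves the Kolmogorov bound. By the second-moment bound, the Wasserstein distance is at most $C\int\min(n^{-1/2},z^{-2})\,dz\le Cn^{-1/4}$.

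For (b), first let all the counts be independent Poisson variables with mean one. By Poisson tail bounds and sixth-moment bounds for sums, the following hold outside an event of probability $O(n^{-3})$: $r\in[1/2,2]$, $\max_i|\xi_i|\le C\log n$, $\sum_i|\xi_i|^5\le Cn$, and the same for $\xi'$. Outside such an event, each of the values $(-1,0)$ and $(0,-1)$, which have probability $e^{-2}$, also occurs at least $n/20$ times among the $(\xi_i,\xi_i')$. Conditioning both totals to equal $n$ gives the multinomial law and multiplies probabilities by at most $Cn$.

For (d), the vector $a$ is exchangeable, sums to zero and has norm at most one. Hence $Eaa^T$ is a multiple of the projection onto $1_n^\perp$, with trace at most one. \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{l:sad}.}
This is the classical saddlepoint argument; we check that it is uniform in the weights. For $|\theta|\le Cn^{1/3}$ we have $\max_i|\langle\theta,\mathbf a_i\rangle|=o(1)$. So $\nabla^2\Lambda$ has eigenvalues in $[1/4,2]$ on this set. The derivatives of $\Lambda$ of order $j=3,4,5$ are $O(\sum_i|\mathbf a_i|^j)=O(n^{1-j/2})$. This gives the solution $\theta$ and, by Chernoff's bound, the tail estimate.

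Tilt the law of $U$ by $\theta$, and let $\psi$ be the characteristic function of $U-x$ under the tilted law. Then
\[
f(x)=e^{\Lambda(\theta)-\langle\theta,x\rangle}(2\pi)^{-\ell}\int\psi(u)\,du .
\]
For $|u|\le n^{1/8}$, Taylor expansion gives
\[
\psi(u)=e^{-u^T\nabla^2\Lambda(\theta)u/2}\big[1-\mathrm i\,P_3(u)+O\{(|u|^4+|u|^6)/n\}\big].
\]
Here $P_3$ is a cubic form, whose contribution to the integral is zero.

Each tilted summand $Y_i$ has bounded variance and a density of bounded $L^2$ norm, because $\int e^{2hy}f_Y(y)^2dy\le B\,Ee^{2hY}$. Its symmetrization therefore has a bounded density. Hence its characteristic function $\chi$ satisfies $\int|\chi|^2\le C$ and $|\chi(v)|\le\exp\{-c\min(v^2,1)\}$. Use only the summands whose weights equal $t$, or $(t,0)$ and $(0,t')$. They bound the integral of $|\psi|$ over $|u|>n^{1/8}$ by $Cn\exp(-cn^{1/4})$. This proves \eqref{e:sad}.

For $\ell=1$ and $\kappa=EY_1^3\sum_ia_i^3$, Taylor expansion gives
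\[
\theta x-\Lambda(\theta)=x^2/2-\kappa x^3/6+O(x^4/n),\qquad\Lambda''(\theta)=1+\kappa x+O(x^2/n).
\]
This yields \eqref{e:exp}. In the symmetric case $\kappa=0$, and one further term gives
\[
\theta x-\Lambda(\theta)=x^2/2-\kappa_4x^4\sum_ia_i^4/24+O(|x|^5n^{-3/2}).
\]
This proves the last statement. \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{l:cpl}.}
A coordinate of $\Ut$ with $\kappa\ne0$ has cumulant generating function
\[
\tfrac12(1-\eta^2)\theta^2-\eta^2s^{-2}\{\log(1-s\theta)+s\theta\}.
\]
Its first three cumulants are $0,1,\kappa$. Since $|s|R\le Cn^{-1/4}$, the fourth derivative is $O(\eta^2s^2)=O(b)$ on the strip $|\operatorname{Re}\theta|\le CR$. In particular the function is at most $\theta^2$ for real $|\theta|\le CR$, and the same is true when $\kappa=0$. Chernoff's bound gives the last assertion of the lemma. It also gives the tail bound $2e^{-x^2/4}$ for each coordinate and $0\le x\le4R$.

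For a normal component, the coordinates of $U^a$ and $\Ut$ have the same law, and we take them equal. Consider any other component, with densities $f$ and $\tilde f$. The proof of Lemma~\ref{l:sad} applies to $\tilde f$ with $b$ in place of $1/n$; the Gaussian factor controls the tail of the Fourier integral. Put $f_0(x)=\phi(x)\exp\{\kappa(x^3-3x)/6\}$. By \eqref{e:exp} and the hypothesis on $\sum_ia_i^3$, both $f$ and $\tilde f$ equal
\[
f_0(x)\big[1+O\{b(1+x^4)\}\big],\qquad|x|\le4R .
\]

On $[1,4R]$, the logarithmic derivative of $f_0$ lies between $-2x$ and $-x/2$. So for $0\le x\le R$ the two upper tail probabilities differ by at most
\[
Cb\int_x^{4R}(1+u^4)f_0(u)\,du+4e^{-4R^2}\le Cb(1+x^3)f_0(x).
\]
Within distance $1/(1+x)$ of $x$ we have $f\ge cf_0(x)$. Since $bR^4$ is small, the corresponding quantiles differ by at most $Cb(1+x^3)$. Negative $x$ are treated in the same way.

Couple the coordinates independently through their quantiles, and put $E_j=U^a_j-\Ut_j$. These variables are independent and centered. They satisfy
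\[
|E_j|\le CbR^2(1+|\Ut_j|)\ \text{ if }|\Ut_j|\le R,\qquad
E\big[|E_j|;|\Ut_j|>R\big]\le Ce^{-R^2/8}=Ce^{-3L},
\]
where the second bound follows from the Cauchy--Schwarz inequality. Let $\epsilon_j$ be independent random signs and $e_j$ the coordinate vectors. Symmetrization and the contraction principle give
\[
EN\{D_r(U^a-\Ut)\}\le CbR^2\,EN\Big(\sum_j\epsilon_j(1+|\Ut_j|)e_j\Big)+Cde^{-3L}\max_jN(e_j).
\]
Since $E|\Ut_j|\ge c$, Jensen's inequality and the reverse symmetrization inequality give
\[
\max_jN(e_j)\le EN\Big(\sum_j\epsilon_je_j\Big)\le C\,EN\Big(\sum_j\epsilon_j|\Ut_j|e_j\Big)\le C\mu .
\]
Finally $bR^2=24\eta^2n^{-1/2}$ and $de^{-3L}\le n^{-2}$. \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{l:var}.}
We bound the covariance in \eqref{e:two}. Put $\rho_k=\langle a^{(k)},a'^{(k)}\rangle$. By Lemma~\ref{l:w}(d), $E\rho_k^2\le1/(n-1)$.

In the Gaussian case, the two indicators are even functions of standard Gaussian vectors whose $k$th blocks have cross-covariance $\rho_kI$. Their Hermite expansions have no terms of degree one. So the covariance is at most $\max_k\rho_k^2$ in absolute value, which proves the first claim.

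For the second claim we use maximal correlation. By Witsenhausen's theorem \cite{wit}, the maximal correlation between two vectors made of independent pairs is the largest maximal correlation of a single pair. By Lemma~\ref{l:w}(b), we may assume that all pairs of weights are regular, at a cost $C/n$. In a given group put
\[
\omega=R^2|\rho|+R^3\Big(\Big|\sum_ia_i^2a_i'\Big|+\Big|\sum_ia_ia_i'^2\Big|\Big)+\frac{R^4}{n}+\frac{R}{\sqrt n}.
\]
By Lemma~\ref{l:w}(d) and $\sum_ia_i^4\le C/n$, the expectation of $\omega$ on the regular event is at most $CL/\sqrt n=C\eta^4$. It suffices to bound the covariance by $C(\max_k\omega_k+1/n)$. For this we may assume that every $\omega_k\le1/2$.

A normal component has maximal correlation $|\rho|\le\omega$. For any other component, let $\Lambda$ be the joint cumulant generating function of $(U^a_j,U^{a'}_j)$, and let $\Lambda_1,\Lambda_2$ be the marginal ones. For $|\theta|\le CR$, Taylor expansion gives
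\[
\Lambda(\theta)=\Lambda_1(\theta_1)+\Lambda_2(\theta_2)+O(\omega),\qquad\nabla^2\Lambda(\theta)=I_2+O(\omega).
\]
The exponent in \eqref{e:sad} is the minimum of $\Lambda(\theta)-\langle\theta,x\rangle$ over such $\theta$, and similarly for the marginals. Hence on $[-R,R]^2$ the joint density is $e^{O(\omega)}$ times the product of the marginal densities.

Condition the pair to lie in this square. The new density is $e^{O(\omega)}$ times the product of its own marginals. Its maximal correlation is therefore $O(\omega)$, by the Cauchy--Schwarz inequality. Conditioning all the non-normal components in this way preserves their independence. It changes the joint law by at most $4Kde^{-R^2/4}\le C/n$ in total variation. Witsenhausen's theorem completes the proof. \qed

\end{document}
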